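# Reduced-Rank Quadratic Classifiers Are Asymptotically Optimal Among All Classifiers of Equal Memory, for Well-Conditioned Centered Gaussian Classes of Equal Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier for target recognition has to be small. A common way to make it small is to keep a few filters of the Fukunaga-Koontz transform. Existing optimality results compare this choice with other linear projections. We compare reduced-rank quadratic classifiers with *every* classifier that has the same number of adjustable bits.

We consider two zero-mean Gaussian classes in dimension $n$, with the sum of the covariance matrices known. We assume that the Fukunaga-Koontz eigenvalues stay away from 0 and 1, and that the mean energies of the whitened classes differ by $o(\sqrt n)$. An arbitrary architecture is fixed without knowledge of the eigenvectors, and is then tuned through a number of bits proportional to $n$.

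When the spectrum converges, we find the exact limit of the smallest attainable error. It is the value of an explicit bit allocation problem over the spectrum. No architecture does better, except on a vanishing fraction of the orientations of the eigenvectors. A quadratic classifier with a bounded number of filters, taken from a fixed codebook, comes arbitrarily close for every orientation.

For larger memories, up to order $n^2$ bits, quantized Fukunaga-Koontz filters attain the best error exponent up to constants.

## 1 Introduction

The transform of Fukunaga and Koontz (FKT) [4] ranks linear features by how differently two classes spread their energy. For zero-mean Gaussian classes, its extreme eigenvectors give the best $k$ linear features under divergence criteria. This goes back to Kadota and Shepp [11]; see [3, 1] for recent treatments. Huo et al. [9] studied the classification error under a plateau condition on the eigenvalues. They also reported that the resulting detector, called Tuned Basis Functions (TBF), did better overall on infrared imagery than support vector machines, boosted trees, nearest neighbors and a rejection cascade.

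That experiment raises a question which these theorems do not address. Most of the competitors are not functions of $k$ linear features, so optimality among projections says nothing about them. Could some other kind of classifier, equally small, be more accurate?

We measure size by the number of adjustable bits, which makes sense for all classifiers. Under the assumptions in the abstract, and for all but a vanishing fraction of orientations, the answer is asymptotically no. Theorem 3.3 gives the exact trade-off between error and memory of order $n$, and shows that reduced-rank quadratic classifiers attain it. When almost all eigenvalues are close to $1/2$, the optimal classifier is a weighted TBF with quantized filters. In all cases covered, $B$ bits per pixel cannot bring the limiting error below $p(1-p)4^{-B}$, where $p$ is the prior probability of a target.

Rate-distortion methods have been applied to the storage of estimators [18] and to the compression of models of a given form [5]. Here the form of the classifier is free. Our problem can also be read as a noisy version of the vector-in-subspace problem [14, 12], with one message sent by the holder of the subspace. The cost function that appears is dual to the rank-one spherical integral of Guionnet and Maïda [8]. Its additivity over filters parallels results of Guionnet and Husson [7] and Husson and Ko [10].

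The main new step is a reduction. Any classifier with $O(n)$ adjustable bits responds to the data as if the two covariances differed by a matrix of bounded Frobenius norm, up to a random dilation common to both classes. Moreover, the eigenvalues of that matrix obey the bit budget. We construct the matrix by regression on Hessians of the classifier at a few random points.

Section 2 describes the model. Section 3 states and proves the theorems. Section 4 works out consequences, and Section 5 concludes. Two large deviation estimates are proved in Appendix A.

## 2 The Fukunaga-Koontz Transform & Detectors of Limited Memory

Let target and clutter chips be zero-mean Gaussian vectors in $\mathbb R^n$ with covariances $\Sigma_1$ and $\Sigma_2$. The FKT diagonalizes

$$(\Sigma_1+\Sigma_2)^{-1/2}\Sigma_1(\Sigma_1+\Sigma_2)^{-1/2}=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\,U^T,\qquad \lambda_1\ge\dots\ge\lambda_n .$$

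Put $\delta_i=2\lambda_i-1$, $\Delta=\mathrm{diag}(\delta_i)$ and $D=U\Delta U^T$. After multiplying the data by $\sqrt2(\Sigma_1+\Sigma_2)^{-1/2}$, the problem is

$$\text{target: } x\sim N(0,I+D),\qquad \text{clutter: } x\sim N(0,I-D).$$

We call $U\in O(n)$ the *orientation*. Fractions of orientations refer to Haar measure.

A *detector* is a measurable function $f:\mathbb R^n\to[0,1]$, the probability of declaring a target. For a fixed prior $p\in(0,1)$, its error is

$$\mathrm{err}(f,U)=p\,E_{N(0,I+D)}(1-f)+(1-p)\,E_{N(0,I-D)}f .$$

A *rank-$k$ quadratic detector* compares a weighted sum of the squared outputs of $k$ linear filters with a threshold.

A *library* is a finite set $\mathcal F$ of detectors. It may depend on $n$, $p$ and $\Delta$, but not on $U$. Its error is

$$\mathrm{err}(\mathcal F,U)=\min_{f\in\mathcal F}\mathrm{err}(f,U).$$

An architecture with $M$ adjustable bits is a library of size at most $2^M$. The bits may hold network weights, tree splits, support vectors or anything else. The fixed part of the architecture is unrestricted, and the minimum corresponds to perfect training. We write the size as $e^{\kappa n}$, so that $\kappa/\log2$ is the number of bits per pixel.

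We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\hat x=x/|x|$. The letter $\xi$ denotes a standard Gaussian vector. Three standard facts will be used.

**(F1)** Two centered Gaussians with covariances $\Sigma,\tilde\Sigma\succeq cI$ have Kullback-Leibler divergence at most $\|\Sigma-\tilde\Sigma\|_F^2/(2c^2)$, and total variation distance at most $\|\Sigma-\tilde\Sigma\|_F/(2c)$.

**(F2)** For probability measures $\mathbb P,\mathbb P^*$ and an event $\mathcal E$,
$$\mathbb P^*(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le \mathrm{KL}(\mathbb P^*\|\mathbb P)+\log2 .$$

**(F3)** On either component of $O(N)$, a function that is $L$-Lipschitz for $\|\cdot\|_F$ deviates from its mean by $t$ or more with probability at most $2\exp\{-(N-2)t^2/(24L^2)\}$ [13, Theorem 5.17].

Every function to which we apply (F3) is either linear or unchanged when a column changes sign. It therefore has the same mean on both components.

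## 3 Optimal classifiers of a given memory

Section 3.1 assigns a price in memory to a linear feature. Section 3.2 states the results, and Sections 3.3 to 3.5 prove them.

### 3.1 Bayes classifier on a few features, and the price of a feature

For a symmetric matrix $A$ of any size with $\|A\|<1$, let $P_e(A)$ be the Bayes error for $N(0,I+A)$ against $N(0,I-A)$. It depends only on the list $a$ of nonzero eigenvalues, and we also write $P_e(a)$. In eigen-coordinates $v_i$, the Bayes classifier is the quadratic detector

$$\sum_i\Big[\frac{a_i}{1-a_i^2}\,v_i^2+\frac12\log\frac{1-a_i}{1+a_i}\Big]\ \gtrless\ \log\frac{1-p}{p}. \tag{1}$$

A block of small eigenvalues matters only through its Frobenius norm. Precisely, if $\Theta,\tilde\Theta$ have operator norms at most $1/2$ and Frobenius norms at most $K$, then

$$|P_e(A\oplus\Theta)-P_e(A\oplus\tilde\Theta)|\le C_K\Big(\|\Theta\|+\|\tilde\Theta\|+\big|\,\|\Theta\|_F-\|\tilde\Theta\|_F\big|\Big). \tag{2}$$

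To see this, note that $P_e$ is the clutter expectation of $\min(pe^{\ell},1-p)$, which is a 1-Lipschitz function of the log-likelihood ratio $\ell$. The block $\Theta$, with eigenvalues $\theta_j$, contributes to $\ell$ the independent term

$$\sum_j\Big[\frac{\theta_j\xi_j^2}{1+\theta_j}+\frac12\log\frac{1-\theta_j}{1+\theta_j}\Big].$$

A sum of independent centered variables $X_j$ is within Wasserstein distance $\sum E|X_j|^3/\sum EX_j^2$ of the normal law with the same variance [6]. So this term is within $C_K\|\Theta\|$ of $N(-\|\Theta\|_F^2,\,2\|\Theta\|_F^2)$, and (2) follows.

We let $n\to\infty$ under the following assumption.

**Condition 3.1**

1. *There is a fixed $\eta\in(0,1)$ with $|\delta_i|\le1-\eta$ for all $i$ and $n$.*
2. *$\mathrm{tr}\,\Delta=o(\sqrt n)$.*
3. *The empirical distribution of the $\delta_i$ converges to a law $\nu$. For each fixed $i\ge1$, $\delta_i\to b_i$ and $\delta_{n+1-i}\to b_{-i}$.*

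Part 3 always holds along a subsequence. Part 2 says that energy alone does not reveal the class. If instead $|\mathrm{tr}\,\Delta|/\sqrt n\to\infty$, thresholding $|x|^2$ has vanishing error and needs no memory.

The law $\nu$ has mean zero and is supported in $[b_{-i},b_i]$ for every $i\geq1$. Let $m=\int x^2d\nu$.

A *profile* is a finitely supported real sequence $a=(a_i)_{i\in\mathbb Z\setminus\{0\}}$ with $ia_i\ge0$. Define

$$\varphi(\theta,a)=\int\log(1-\theta x)\,d\nu(x)-\log(1-\theta a),$$

with the value $+\infty$ if $\theta a\ge1$. Call $\theta$ *admissible for $i$* if $i\theta\ge0$ and $\theta b_i<1$. The price of a feature and of a profile are

$$\mathcal I_i(a_i)=\frac12\sup_{\theta\text{ admissible for }i}\varphi(\theta,a_i),\qquad \mathcal I(a)=\sum_i\mathcal I_i(a_i).$$

Finally, put

$$R(\kappa)=\inf\{P_e(a):\ \mathcal I(a)\le\kappa\}. \tag{3}$$

**Lemma 3.2**

1. *$\mathcal I_i$ is nonnegative, convex and lower semicontinuous, and $\mathcal I_i(0)=0$. It is infinite when $|a|>|b_i|$.*
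2. *If $\beta>0$ and $[-\beta,\beta]$ contains $a$, $b_i$ and the support of $\nu$, then $\mathcal I_i(a)\ge-\frac14\log(1-a^2/\beta^2)$. In particular $\mathcal I_i(a)\ge a^2/4$.*
3. *If $m>0$, then $\mathcal I_i(a)\le(1+o(1))\,a^2/(4m)$ as $a\downarrow0$, uniformly in $i>0$.*

*Proof.* Each $\varphi(\theta,\cdot)$ is convex and lower semicontinuous. We have $\varphi(0,a)=0$, and $\varphi(\theta,0)\le0$ by Jensen's inequality. If $|a|>|b_i|$, then $\theta=1/a$ is admissible. This proves 1.

For 2, let $|a|<\beta$ and take $\theta=a/\beta^2$. The concave function $\log(1-\theta x)$ lies above its chord on $[-\beta,\beta]$, so its integral is at least $\frac12\log(1-a^2/\beta^2)$. The case $|a|=\beta$ follows by monotonicity.

For 3, admissible values satisfy $\theta\le\theta_0=1/\max\mathrm{supp}\,\nu$. Taylor's formula gives

$$\varphi(\theta,a)\le-\frac{\theta^2m}{2(1+\theta)^2}+\frac{\theta a}{1-\theta_0a}.$$

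The right side is negative unless $\theta=O(a)$, and in that range it is at most $(1+o(1))a^2/(2m)$. ∎

We regard an ordered list of $r$ eigenvalues as a profile by numbering its positive entries $1,2,\dots$ from the top and its negative entries $-1,-2,\dots$ from the bottom. With this convention $\mathcal I$ is lower semicontinuous on ordered lists.

### 3.2 The best error for a given memory

**Theorem 3.3** *Assume Condition 3.1, and fix $\kappa>0$ and $\epsilon>0$.*

*(a) For any libraries $\mathcal F_n$ with $|\mathcal F_n|\le e^{\kappa n}$, the fraction of orientations with $\mathrm{err}(\mathcal F_n,U)<R(\kappa)-\epsilon$ tends to zero.*

*(b) There are an integer $k$, independent of $n$, and libraries $\mathcal Q_n$ of at most $e^{\kappa n}$ rank-$k$ quadratic detectors such that, for large $n$, $\mathrm{err}(\mathcal Q_n,U)\le R(\kappa)+\epsilon$ for every orientation.*

Thus $R(\kappa)$ is the limit of both the best average error and the best worst-case error over orientations.

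The second result is less precise, but allows the memory per pixel to grow. Let $S_k$ be the sum of the $k$ largest values of $\delta_i^2$. These belong to the eigenvalues farthest from $1/2$, which are the ones selected in [9].

**Theorem 3.4** *Assume parts 1 and 2 of Condition 3.1. There are $c,C>0$, depending only on $\eta$ and $p$, such that the following hold for large $n$ and all $1\le k\le n$.*

*(a) Every library of size at most $17^{kn}$ has error at least $ce^{-CS_k}$, outside a fraction $e^{-kn}$ of the orientations.*

*(b) Some library of at most $17^{kn}$ rank-$k$ quadratic detectors, whose filters are quantized FKT eigenvectors, has error at most $2e^{-cS_k}$ for every orientation.*

### 3.3 Proof of the lower bound

We prove Theorem 3.3(a) in four steps. We first smooth the detector and evaluate its Hessian at random points. Next we find a matrix $A$ that acts like $D$ on these Hessians and whose Bayes error is nearly $R(\kappa)$ or more. We then show that $A$ also acts like $D$ at a new point. The last step interpolates between $D$ and $A$.

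#### 3.3.1 Smoothing and probes

Fix $\rho\in(0,\eta/2]$, and put $s=1-\rho$ and $K_1=2\sqrt\kappa+1$. In Section 3.3, the constants $C$ and $K$ depend only on $\kappa,\eta,\rho$.

For $f\in\mathcal F_n$, let $g_f(x)=Ef(x+\sqrt\rho\,\xi)$. For symmetric $B$,

$$\langle\nabla^2g_f(x),B\rangle=\rho^{-1}E\big[(f(x+\sqrt\rho\,\xi)-\tfrac12)(\xi^TB\xi-\mathrm{tr}B)\big].$$

By the Cauchy-Schwarz inequality, $\|\nabla^2g_f\|_F\le1/\rho$. Similarly $|\nabla g_f|\le1/\rho$.

Let $U$ be Haar distributed. Let $f$ be the best member of the library for $U$, with ties broken in a fixed order, and write $g=g_f$.

A *probe* is generated as follows. Independently of $U$, draw a uniform sign $\sigma$, a uniform $t\in[0,1]$, and

$$u\sim N(0,v_t),\qquad v_t=\frac{(1-t^2)m}{2s^2},\qquad z=e^{u/\sqrt n}(sI+\sigma t\Delta)^{1/2}\xi .$$

The probe is $(\sigma,t,u,z,x)$, where $x=Uz$. We attach to it

$$h=\nabla^2g(x),\qquad Y=\langle h,D\rangle-\frac{\sigma tm}{s}\,\hat x^Th\hat x. \tag{4}$$

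Given $U$, independent probes give independent and identically distributed pairs $(h,Y)$.

Now condition on $J$ probes, with $J$ fixed. Let $P$ be the projection onto the orthogonal complement of $x_1,\dots,x_J$. Conditionally, $U$ restricts to a Haar distributed isometry from the complement of the $z_j$ onto the complement of the $x_j$. Hence $PDP$ is a Haar conjugate of a compression of $\Delta$ of codimension $J$. That compression has trace $o(\sqrt n)$, so $\langle B,PDP\rangle$ has conditional mean $o(1)\|B\|_F$ for any fixed $B$.

By (F3) and a union bound, there is $K_0$, depending only on $\kappa$, with the following property. Attach to each member of the library a bounded number of matrices $B$, determined by that member and the probes. Then for large $n$, with probability at least $1-e^{-n}$, all these matrices satisfy

$$|\langle B,PDP\rangle|\le K_0\|B\|_F,\qquad|\langle B,PU\rangle|\le K_0\|B\|_F. \tag{5}$$

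In particular (5) holds for the selected member, although the selection depends on $U$.

#### 3.3.2 Fitting the probes

**Lemma 3.5** *For each fixed $J$ there is a symmetric matrix $A$, determined by $U$ and $J$ probes, with $\|A\|\le1-\eta$ and $\|A\|_F\le K_1$, such that with probability tending to one*

$$P_e(A)\ge R(\kappa)-J^{-1/2},\qquad\frac1J\sum_{j=1}^J|Y_j-\langle h_j,A\rangle|\le KJ^{-1/2}. \tag{6}$$

*Proof.* **The directions of the probes.** By Chebyshev's inequality,

$$\hat z_j^T\Delta\hat z_j=\sigma_jt_jm/s+o_P(1),\qquad \hat z_j^T\Delta^q\hat z_l=o_P(1)\quad(j\ne l,\ q=0,1,2). \tag{7}$$

Given $U$, the probe $x_l$ is independent of $h_j$ for $l\ne j$. Before dilation its covariance is at most $2I$ and its squared length is $sn+o_P(n)$. Since $\|h_j\|_F\le1/\rho$, it follows that $|h_j\hat x_l|=o_P(1)$.

By (7), $I-P$ differs from $\sum_l\hat x_l\hat x_l^T$ by a matrix of rank at most $J$ and norm $o_P(1)$. Expand $D$ in blocks with respect to $P$ and $I-P$. The block $(I-P)D(I-P)$ contributes $(\hat x_j^Th_j\hat x_j)(\hat z_j^T\Delta\hat z_j)+o_P(1)$ to $\langle h_j,D\rangle$, which cancels the correction in (4). Thus

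$$Y_j=\langle H_j,D\rangle+2\gamma_j+o_P(1),\qquad H_j=Ph_jP,\quad\gamma_j=\hat x_j^Th_jPD\hat x_j. \tag{8}$$

Let $w_j$ be the projection of $\Delta\hat z_j$ onto the complement of $z_1,\dots,z_J$. Then $\gamma_j=\langle h_j\hat x_jw_j^T,PU\rangle$ and $|w_j|\le1$. By (7), $w_j^Tw_l=o_P(1)$ for $j\neq l$. So each of the $2^J$ matrices $\sum_j\pm h_j\hat x_jw_j^T$ has squared Frobenius norm at most $(J+o_P(1))/\rho^2$. By (5), with probability tending to one,

$$\sum_j|\gamma_j|\le C\sqrt J. \tag{9}$$

**A space that nearly contains the Hessians.** Fix a small $\varepsilon\in(0,1/2)$ with $m+\varepsilon\le1$. Take $\beta$ from Lemma A.3, applied with $\varepsilon$ and $K_1$. Decrease it so that $\beta\le\varepsilon$ and $\beta K_1\le\min(1/2,1-\eta)$.

We split the $H_j$ into a part of low rank and a part of small operator norm, a device familiar from work on quadratic threshold functions [2]. Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $\sum_jH_j^2$ on the range of $P$. Their sum is at most $J/\rho^2$. Put $\alpha=\beta\varepsilon/(4\sqrt J)$. Because the harmonic series diverges, there is $r\ge1$, bounded in terms of $J,\rho,\alpha$, with $rq_{r+1}\le\alpha^2$.

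Let $V$ be the matrix of the first $r$ eigenvectors, and let $P_\perp=P-VV^T$. Then $\|H_jP_\perp\|\le\alpha/\sqrt r$. Hence $\|V^TH_jP_\perp\|_F\le\alpha$, and the matrices $B_j=P_\perp H_jP_\perp$ satisfy $\|B_j\|\le\alpha$.

Consider the map $c\mapsto\sum_jc_jB_j$ on $\mathbb R^J$. Let $\mathcal L$ be the span of its left singular vectors with singular value at least $\varepsilon/2$. Each $B_j$ is within $\varepsilon/2$ of $\mathcal L$. A unit element of $\mathcal L$ is the image of some $c$ with $|c|\le2/\varepsilon$, so

$$\|B\|\le\beta\|B\|_F\quad\text{for all }B\in\mathcal L. \tag{10}$$

Let $\mathcal M$ be the orthogonal sum of $\mathcal L$ and the symmetric matrices supported on the span of $V$. Each $H_j$ is within $\varepsilon$ of $\mathcal M$. With $\Pi$ denoting orthogonal projection, define

$$A=\Pi_{\mathcal M}D=V(V^TDV)V^T+\Pi_{\mathcal L}D .$$

We make this construction for every member of the library. The objects $V,\mathcal L,\mathcal M$ depend only on that member and the probes. Since

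$$\langle H_j,D\rangle-\langle h_j,A\rangle=\langle H_j-\Pi_{\mathcal M}H_j,\,PDP\rangle,$$

(5) bounds the absolute value of this difference by $K_0\varepsilon$. Together with (8) and (9), this gives the second inequality of (6) once $\varepsilon\le J^{-1/2}$.

**The price of $A$.** Fix a member of the library and condition on the probes. Let $a$ be the ordered eigenvalues of $V^TDV$, and let $y=\min(\|\Pi_{\mathcal L}D\|_F,K_1)$.

Lemma A.1 applies to $a$. If we condition further on $U^TV$, which determines $a$, then $P_\perp DP_\perp$ is a Haar conjugate of a compression of codimension $J+r$. By (10), Lemma A.3 then applies to $y$.

Multiplying the two estimates, we see that every point outside the compact set

$$\mathcal K=\Big\{(a,y):\ \mathcal I(a)+\frac{y^2}{4(m+\varepsilon)}\le\kappa\Big\}$$

has a neighborhood of probability at most $e^{-\kappa' n}$ for large $n$, with some $\kappa'>\kappa$. The possible values of $(a,y)$ at distance at least $\varepsilon$ from $\mathcal K$ lie in a compact set, so finitely many of these neighborhoods cover them. Also $r$ takes finitely many values.

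A union bound over the library now shows that, with probability tending to one, the selected member has $(a,y)$ within $\varepsilon$ of some $(a^\circ,y^\circ)\in\mathcal K$. By Lemma 3.2, $|a^\circ|^2+(y^\circ)^2\le4\kappa$. Hence the truncation in $y$ is inactive, and $\|A\|_F\le K_1$. By (10), $\|A\|\le1-\eta$. On the exceptional event we reset $A$ to zero.

Put $\tilde y=(1-\varepsilon)\sqrt{m/(m+\varepsilon)}\;y^\circ$. Since $y^\circ\le2\sqrt{\kappa(m+\varepsilon)}$, we have $|y-\tilde y|\le C\sqrt\varepsilon$. Append to $a^\circ$, at unused positive indices, $M$ entries equal to $\tilde y/\sqrt M$. For large $M$ the new profile has price at most $\kappa$. This is trivial if $\tilde y=0$, and follows from part 3 of Lemma 3.2 otherwise.

The Bayes error of that profile is therefore at least $R(\kappa)$. By (F1) and (2), letting $M\to\infty$, we obtain $P_e(A)\ge R(\kappa)-C\sqrt\varepsilon$. Taking $\varepsilon$ small in terms of $J$ completes the proof. ∎

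#### 3.3.3 Predicting a new probe

We use a double sample, as in [16]. Draw $2J$ probes. Let $A$ be the matrix of Lemma 3.5 for the first $J$, and $\tilde A$ the matrix for all $2J$. On the event that (6) holds for both,

$$\frac1J\sum_{j\le J}\langle h_j,A-\tilde A\rangle^2\le CJ^{-1/2},$$

because $|\langle h_j,A-\tilde A\rangle|\le2K_1/\rho$.

Let $\mathcal C_1$ and $\mathcal C_2$ be the averages of $h_j\otimes h_j$ over the two halves of the sample, viewed as operators on symmetric matrices. Given $U$ the summands are independent and identically distributed, so $E\|\mathcal C_1-\mathcal C_2\|_F\le CJ^{-1/2}$. The mean of $\langle h_j,A-\tilde A\rangle^2$ over the second half exceeds the mean over the first half by at most $4K_1^2\|\mathcal C_1-\mathcal C_2\|_F$.

Now $\tilde A$ fits the second half by (6), while $A$ does not depend on those probes. So for a new probe the residual $Z=Y-\langle h,A\rangle$ satisfies

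$$E\min(1,|Z|)\le CJ^{-1/4}+o(1). \tag{11}$$

We also need a tail bound. Let $P$ be the projection that belongs to the new probe alone. Then $\|D-PDP\|_F\le2$, and (5) applies to $\langle h,PDP\rangle$. Hence

$$\mathbb P(|Z|>K)\le e^{-n},\qquad\text{and always }|Z|\le C\sqrt n. \tag{12}$$

Let $\mathbb P^*$ be the law under which the new point is instead drawn as

$$x=e^{u/\sqrt n}\,\Sigma_t^{1/2}\xi,\qquad\Sigma_t=sI+\sigma\big(tD+(1-t)A\big).$$

The law of $(U,A,\sigma,t,u)$ is unchanged, and $Z$ is the same function of these variables and $x$. The old and new covariances before dilation are at least $\frac\eta2I$, and they differ by $\sigma(1-t)A$. By (F1), $\mathrm{KL}(\mathbb P^*\|\mathbb P)\le C$.

Apply (F2) to (11) and (12). For large $J$ and then large $n$,

$$\mathbb P^*(|Z|>J^{-1/8})\le\frac C{\log J},\qquad\mathbb P^*(|Z|>K)\le\frac Cn .$$

Therefore

$$\limsup_{n\to\infty}E^*|Z|\le\frac C{\log J}. \tag{13}$$

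#### 3.3.4 Final argument

Fix $U$, $A$ and $\sigma$, and put

$$\Psi_\sigma(t)=E\,g\big(e^{u/\sqrt n}\,\Sigma_t^{1/2}\xi\big),\qquad u\sim N(0,v_t).$$

Since $v_1=0$, we have $\Psi_\sigma(1)=E_{N(0,I+\sigma D)}f$. Differentiate both Gaussian laws with respect to their covariances. With $x=e^{u/\sqrt n}\Sigma_t^{1/2}\xi$ and $h=\nabla^2g(x)$, this gives

$$\Psi_\sigma'(t)=E\Big[\frac\sigma2e^{2u/\sqrt n}\langle h,D-A\rangle-\frac{tm}{2s^2n}\big(x^Thx+x^T\nabla g(x)\big)\Big].$$

The gradient term is $O(n^{-1/2})$. Also $|\Sigma_t^{1/2}\xi|^2/n\to s$ in $L^1$, uniformly in $U,A,t$. By (4),

$$\Psi_\sigma'(t)=\frac\sigma2E\big[e^{2u/\sqrt n}Z\big]+o(1).$$

The event $e^{2u/\sqrt n}>2$ contributes $o(1)$, because $u$ has bounded variance and $|Z|\le C\sqrt n$. Integrating over $t$ and using (13),

$$\limsup_{n\to\infty}\ \sum_{\sigma=\pm1}E|\Psi_\sigma(1)-\Psi_\sigma(0)|\le\frac C{\log J}. \tag{14}$$

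Define $\tilde f(x)=E\,g(e^{u/\sqrt n}\sqrt s\,x)$ with $u\sim N(0,v_0)$. This is a detector, and it is the same for both signs $\sigma$. The covariances $sI+\sigma A$ and $s(I+\sigma A)$ differ by $\sigma\rho A$. By (F1), $\Psi_\sigma(0)$ is within $\rho K_1/\eta$ of $E_{N(0,I+\sigma A)}\tilde f$.

The detector $\tilde f$ cannot beat the Bayes classifier for $N(0,I\pm A)$. Hence

$$\mathrm{err}(f,U)\ge P_e(A)-\frac{\rho K_1}\eta-\sum_\sigma|\Psi_\sigma(1)-\Psi_\sigma(0)|.$$

Choose $\rho$ with $\rho K_1/\eta<\epsilon/3$. By (6), (14) and Markov's inequality, for all large $J$,

$$\limsup_{n\to\infty}\mathbb P\big(\mathrm{err}(\mathcal F_n,U)<R(\kappa)-\epsilon\big)\le\frac{C}{\epsilon\log J}.$$

Letting $J\to\infty$ proves Theorem 3.3(a). ∎

### 3.4 Proof that quadratic detectors attain the bound

We use Shannon's random coding [15]. Shrinking a profile by a factor slightly below one reduces its price by at least that factor, and changes $P_e$ little. So there is a profile $a$ with $\mathcal I(a)<\kappa$ and $P_e(a)\le R(\kappa)+\epsilon/2$. Let $k$ be the size of its support, and fix a small $\varepsilon>0$.

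Take $i>0$ in the support, so that $0<a_i\le b_i$. For $0<\theta<1/b_i$, put

$$w=1-(1-\theta a_i)\int\frac{d\nu(x)}{1-\theta x}=\theta(1-\theta a_i)\,\partial_\theta\varphi(\theta,a_i).$$

We have $w\le1$, and $w>0$ for small $\theta$. Choose $\theta$ to be a zero of $w$ if there is one, and close to $1/b_i$ otherwise. In both cases we can arrange $w\ge0$ and $w(1/\theta-b_i)\le\varepsilon$.

Let $G_i$ be a Gaussian vector with independent coordinates. Coordinates $l>i$ have variance $(1-\theta a_i)/(1-\theta\delta_l)$, and the others have variance one. Coordinate $i$ has mean $\sqrt{nw}$, and the others have mean zero. Direct computation gives, with the first two limits in probability,

$$\frac{|G_i|^2}n\to1,\qquad\frac{G_i^T\Delta G_i}n\to a_i-w\Big(\frac1\theta-b_i\Big),\qquad\frac{\mathrm{KL}(G_i\|\xi)}n\to\frac{\varphi(\theta,a_i)}2\le\mathcal I_i(a_i).$$

For $i<0$ use the same construction with $-\Delta$. Take the $k$ vectors independent, as the columns of a matrix $G$. Their means lie on distinct coordinates, so the normalized cross products tend to zero. Hence the event

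$$\|G^TG/n-I\|\le\varepsilon,\qquad\|G^T\Delta G/n-\mathrm{diag}(a)\|\le2\varepsilon \tag{15}$$

has probability tending to one. By (F2), a *standard* Gaussian $n\times k$ matrix satisfies (15) with probability at least $\exp\{-n\mathcal I(a)-o(n)\}$.

Draw a codebook of $\lfloor e^{\kappa n}\rfloor$ independent standard Gaussian matrices $W$. For fixed $U$, the probability that no $U^TW$ satisfies (15) is at most $\exp(-e^{cn})$, for some $c>0$ and large $n$. The group $O(n)$ has an $\varepsilon$-net in operator norm of size at most $(3/\varepsilon)^{n^2}$. So one codebook serves all points of the net.

For every $U$, this codebook contains a $W$ for which the features $v=W^Tx/\sqrt n$ have covariances within $O(\varepsilon)$ of $I\pm\mathrm{diag}(a)$. Apply rule (1) to these features. By (F1) its error is at most $P_e(a)+\epsilon/2$ when $\varepsilon$ is small. This proves Theorem 3.3(b). ∎

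### 3.5 Proof for larger memories

Let $\delta_{(k)}$ be the $k$-th largest $|\delta_i|$, so that $k\delta_{(k)}^2\le S_k$.

**Proof of Theorem 3.4(a).** Suppose a detector $f$ has error at most $e_0$ on a set $\mathcal U$ of orientations of measure at least $e^{-4kn}$. Since $17<e^3$, it suffices to show that $e_0\ge ce^{-CS_k}$.

Apply (F3) to the distance from $\mathcal U$. All but a fraction $o(1)$ of the orientations $\tilde U$ are within Frobenius distance $C\sqrt k$ of some $U\in\mathcal U$. Separating the $k$ dominant eigenvalues from the rest,

$$\|U\Delta U^T-\tilde U\Delta\tilde U^T\|_F\le2\sqrt{S_k}+2\delta_{(k)}\|U-\tilde U\|_F\le C\sqrt{S_k}.$$

Put $\alpha=1+\eta/4$. For $x\in[\eta/2,2/\eta]$, the likelihood ratio of $N(0,x)$ to $N(0,1)$ has $\alpha$-th moment

$$x^{(1-\alpha)/2}\big(1-(\alpha-1)(x-1)\big)^{-1/2}\le e^{C(x-1)^2}$$

under $N(0,1)$. For each class, diagonalize its covariances under $U$ and $\tilde U$ simultaneously and apply Hölder's inequality. This gives

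$$\mathrm{err}(f,\tilde U)\le Ce_0^{1-1/\alpha}e^{CS_k}. \tag{16}$$

On the other hand, averaging over $\tilde U$ makes both classes spherically symmetric, so they differ only through $|x|^2$. Along any subsequence on which $\mathrm{tr}\,\Delta^2/n$ converges, $(|x|^2-n)/\sqrt n$ has the same normal limit in both classes. Its characteristic function at $\tau$ is bounded in modulus by $(1+\eta^2\tau^2)^{-1}$ for $n\ge4$. So the densities converge, and the convergence holds in total variation.

The average of $\mathrm{err}(f,\tilde U)$ is therefore at least $\min(p,1-p)-o(1)$. Comparing with (16) proves the claim. ∎

**Proof of Theorem 3.4(b).** By a volume argument, the orthonormal $n\times k$ frames have a $1/8$-net in operator norm of size at most $17^{kn}$. Let $V$ hold the $k$ dominant eigenvectors of $D$, let $\Delta_k=V^TDV$, and let $W$ be a nearest point of the net. Expanding $W=V+(W-V)$,

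$$\|W^TDW-\Delta_k\|_F\le\Big(\frac28+\frac1{64}\Big)\sqrt{S_k}+\frac{\delta_{(k)}\sqrt k}{64}\le\frac{\sqrt{S_k}}2 .$$

Put $v=W^Tx$ and classify by the sign of $v^T\Delta_kv-\mathrm{tr}\,\Delta_k$. Its mean is at least $S_k/2$ for targets and at most $-S_k/2$ for clutter. Its fluctuation has the form $\sum_j\mu_j(\xi_j^2-1)$, with $\sum\mu_j^2\le4S_k$ and $|\mu_j|\le2$. Bernstein's inequality bounds both errors by $2e^{-cS_k}$. ∎

## 4 Consequences and Examples

Throughout this section Condition 3.1 is assumed.

**A few informative eigenvalues.** Suppose $\nu$ is the point mass at zero. For $b_i\ne0$ we get $\mathcal I_i(a)=-\frac12\log(1-a/b_i)$.

**Corollary 4.1** *In this case $R(\kappa)$ is the infimum of $P_e(a)$ over the profiles*

$$a_i=(1-e^{-2\kappa_i})\,b_i,\qquad\kappa_i\ge0,\quad\sum_i\kappa_i\le\kappa .$$

In Section 3.4 we now have $w=\theta a_i$, which tends to $1-e^{-2\kappa_i}$ as $\theta\to1/b_i$. This is the squared cosine between the $i$-th filter and the $i$-th FKT eigenvector. So it is asymptotically optimal, among all classifiers, to divide the bits among the extreme eigenvectors, quantize them, and use the weights in (1).

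**Bits against filters.** The Bhattacharyya distance between $N(0,1+a)$ and $N(0,1-a)$ is $d(a)=-\frac14\log(1-a^2)$. Let $\bar b_j$ be the $j$-th largest of the numbers $|b_i|$.

**Corollary 4.2** *Let $k=\lceil4\kappa\rceil$. Every profile of price at most $\kappa$ has Bhattacharyya distance at most*

$$d^*=\min\Big\{\kappa\,\bar b_1^{\,2},\ \sum_{j\le k}d(\bar b_j)\Big\}.$$

*Consequently $R(\kappa)\ge p(1-p)e^{-2d^*}\ge p(1-p)e^{-2\kappa}$.*

The second term in $d^*$ is the limiting Bhattacharyya distance of the $k$ FKT features farthest from $1/2$. In this sense one bit per pixel is worth at most about $4\log2\approx2.8$ such filters.

*Proof.* Let $\beta<1$ be as in part 2 of Lemma 3.2. By that lemma and convexity, $d(a_i)\le\beta^2\mathcal I_i(a_i)$. Every interval $[-\bar b_j,\bar b_j]$ contains the support of $\nu$, so $\beta=\bar b_1$ gives the first bound.

Also $d(a_i)\le d(\beta)$ and $\beta^2\le4d(\beta)$. Hence $d(a_i)\le c_id(\beta)$, where $c_i=\min(1,4\mathcal I_i(a_i))$. Use $\beta=|b_i|$ for $k$ indices carrying $\bar b_1,\dots,\bar b_k$, and $\beta=\bar b_k$ for the others. (If $\beta=0$, then $a_i=0$.) Since $c_i\le1$ and $\sum c_i\le k$, the second bound follows.

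Finally, the Cauchy-Schwarz inequality gives the standard estimate $P_e(a)\ge p(1-p)\exp\{-2\sum_id(a_i)\}$. ∎

**A full plateau.** Suppose half of the $\delta_i$ equal $\beta$ and half equal $-\beta$, which is an instance of the plateau condition of [9]. The inequality $(1-\theta a)^2\ge(1-\theta^2\beta^2)(1-a^2/\beta^2)$ shows that part 2 of Lemma 3.2 holds with equality.

A single filter of price $\kappa$ then has $a^2=\beta^2(1-e^{-4\kappa})$. If $1-\beta^2\le e^{-4\kappa}$, its clutter variance is at most $2e^{-4\kappa}$. Thresholding its absolute output at $\sqrt{8\kappa}\,e^{-2\kappa}$ gives

$$p(1-p)\,e^{-2\kappa}\le R(\kappa)\le(1+\sqrt{8\kappa})\,e^{-2\kappa}.$$

So the exponential rate in Corollary 4.2, a factor of four for each bit per pixel, cannot be improved uniformly over spectra. In this example the unrestricted Bayes error tends to zero, and all of the limiting error is due to the lack of memory.

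## 5 Conclusion

For two centered Gaussian classes satisfying Condition 3.1, we have determined the smallest error attainable with memory proportional to the dimension. Reduced-rank quadratic classifiers come arbitrarily close to it for every orientation. Other architectures can do better only on a vanishing fraction of orientations. For larger memories, quantized FKT filters are optimal up to constants in the error exponent.

The results have limits. They are asymptotic, and they concern architectures fixed without knowledge of the eigenvectors. An architecture adapted to special eigenvectors can do better on those. Only adjustable bits are counted, and we give no fast way to search or decode the optimal codebook. Unequal means, singular covariances, and energy differences of exact order $\sqrt n$ are not treated.

## A Two Large Deviation Estimates

Let $\Delta^\circ$ be the compression of $\Delta$ to a subspace of fixed codimension. Let $N$ be its dimension, and let $D^\circ$ be a Haar conjugate of it.

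By interlacing, $\Delta^\circ$ has limiting spectral law $\nu$ and trace $o(\sqrt n)$. Its $i$-th largest eigenvalue is at most $b_i+o(1)$, and its $i$-th smallest is at least $b_{-i}-o(1)$. Only these properties and $\|\Delta^\circ\|\le1-\eta$ are used, so the estimates are uniform over the subspace.

### A.1 A block of fixed rank

**Lemma A.1** *Fix $r$. Let $V$ be an orthonormal $N\times r$ frame, and let $a$ be the ordered eigenvalues of $V^TD^\circ V$. For every ordered $a^*\in[-1,1]^r$ and every $T<\mathcal I(a^*)$, some neighborhood of $a^*$ contains $a$ with probability at most $e^{-nT}$, for large $n$.*

We need a fact from linear algebra. The choice of hyperplane in its proof follows the usual proof of Wielandt's minimax principle [17].

**Lemma A.2** *Let $M$ be symmetric on a $k$-dimensional Euclidean space, with $\|M\|\le1$ and eigenvalues $a_1\ge\dots\ge a_k$. Let $\theta_1,\dots,\theta_k\ge0$ and $0<c\le1$. Let $F_1\supset\dots\supset F_k$ be subspaces such that $F_i$ has codimension at most $i-1$ and $I-\theta_iM\succeq cI$ as a form on $F_i$. Then there is a basis $\ell_1,\dots,\ell_k$ of determinant $\pm1$ with*

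$$\prod_i\ell_i^T(I-\theta_iM)\ell_i\le\prod_i(1-\theta_ia_i).$$

*Moreover $c|\ell_i|^2\le1+\theta_i$, and each $\ell_i$ lies in some $F_l$ with $\theta_l\ge\theta_i$.*

*Proof.* We use induction on $k$, the case $k=0$ being empty. Shrink the subspaces so that the codimensions are exactly $i-1$, and put $F_{k+1}=\{0\}$. Let $\theta_j$ be the smallest of the $\theta_i$. Since $\theta_j\le\theta_1$, we have $I-\theta_jM\succeq cI$ on the whole space.

Choose a hyperplane $H$ containing $F_{j+1}$ and the first $j-1$ eigenvectors of $M$. Label the eigenvalues of the compression of $M$ to $H$, in decreasing order, as $(\mu_i)_{i\ne j}$. Then $\mu_i\ge a_i$. For $i<j$ this holds by the choice of $H$, and for $i>j$ by interlacing.

The subspaces $F_i\cap H$, $i\ne j$, satisfy the hypotheses in $H$. By induction they give vectors $\ell_i$, $i\ne j$, whose product of forms is at most $\prod_{i\ne j}(1-\theta_i\mu_i)$.

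Let $\ell_j\in F_1$ minimize $\ell^T(I-\theta_jM)\ell$ among vectors at distance one from $H$. Comparison with a unit normal gives $c|\ell_j|^2\le1+\theta_j$. The Schur complement formula gives

$$\ell_j^T(I-\theta_jM)\ell_j=\frac{\prod_i(1-\theta_ja_i)}{\prod_{i\ne j}(1-\theta_j\mu_i)}.$$

Because $\theta_i\ge\theta_j$, the ratio $(1-\theta_i\mu)/(1-\theta_j\mu)$ is nonincreasing for $\mu\le a_1$. It is positive at $\mu_i$ by the Courant-Fischer theorem. Multiplying the two products and replacing each $\mu_i$ by $a_i$ proves the inequality. ∎

*Proof of Lemma A.1.* We may regard $\Delta^\circ$ as fixed and $V$ as a Haar frame. Number the entries of $a^*$ as a profile, counting zeros with the positive entries, and number the entries of $a$ in the same positions.

Choose admissible $\theta_i$ with $\theta_ia_i^*<1$ and $\sum_i\varphi(\theta_i,a_i^*)>2T$. Choose $0<c<\min_i(1-\theta_ib_i)$. Let $Q_i$ be $I-\theta_i\Delta^\circ$ with its eigenvalues below $c$ raised to $c$. Then

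$$N^{-1}\log\det Q_i\to\int\log(1-\theta_ix)\,d\nu(x).$$

Put $M=V^T\Delta^\circ V$. Apply Lemma A.2 on the span of the eigenvectors of $M$ with positive index. Take for $F_i$ the vectors $\ell$ in this span such that $V\ell$ is orthogonal to the top $i-1$ eigenvectors of $\Delta^\circ$. The hypotheses hold for large $n$. On the remaining eigenvectors, apply the lemma in the same way to $-M$ and $-\Delta^\circ$.

By the last assertion of Lemma A.2, $V\ell_i$ has no component on the modified eigenvalues of $Q_i$. We obtain an $r\times r$ matrix $L=(\ell_i)$, in a fixed compact set of matrices of determinant $\pm1$, such that

$$\prod_i(V\ell_i)^TQ_i(V\ell_i)\le\prod_i(1-\theta_ia_i).$$

Each factor on the left lies between two positive constants.

Write $V=G(G^TG)^{-1/2}$ with $G$ standard Gaussian. Fix $\varepsilon>0$. For any $\varepsilon_1\in(0,\varepsilon)$, the event $\|G^TG/N-I\|\le\varepsilon_1$ is independent of $V$ and has probability tending to one.

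Suppose this event occurs, with $\varepsilon_1$ small, and that $a$ is close enough to $a^*$. Round $L$ to a finite net of the compact set, and round the factors upward to a finite grid. We find $(L,q)$ in a finite list, independent of $n$, such that

$$(G\ell_i)^TQ_i(G\ell_i)\le Nq_i\ \text{ for all }i,\qquad\|G\|_F^2\ge Nr(1-\varepsilon), \tag{17}$$

and $\prod_iq_i\le e^{\varepsilon}\prod_i(1-\theta_ia_i^*)$.

The map $G\mapsto GL$ preserves volume, and a ball of radius $\sqrt{Nq}$ in $\mathbb R^N$ has volume at most $(2\pi eq)^{N/2}$. So the Gaussian probability of (17) is at most

$$(2\pi)^{-Nr/2}e^{-Nr(1-\varepsilon)/2}\prod_i\frac{(2\pi eq_i)^{N/2}}{\sqrt{\det Q_i}}\le\exp\Big\{-\frac N2\Big(\sum_i\varphi(\theta_i,a_i^*)-(r+1)\varepsilon-o(1)\Big)\Big\}.$$

Take $\varepsilon$ small and sum over the list. ∎

### A.2 A block of small operator norm

**Lemma A.3** *For $\varepsilon,K>0$ there is $\beta>0$, depending only on $\varepsilon$ and $K$, with the following property. Let $\mathcal L$ be a space of symmetric $N\times N$ matrices, of dimension bounded independently of $n$, such that $\|B\|\le\beta\|B\|_F$ on $\mathcal L$. Then, uniformly in $\mathcal L$ and $0\le y\le K$,*

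$$\mathbb P\big(\|\Pi_{\mathcal L}D^\circ\|_F\ge y\big)\le\exp\Big\{-\frac{ny^2}{4(m+\varepsilon)}+o(n)\Big\}.$$

*Proof.* The unit sphere of $\mathcal L$ has arbitrarily fine nets of size independent of $n$. So it suffices to bound $\mathbb P(\langle H,D^\circ\rangle\ge y)$ for one $H$ with $\|H\|_F=1$ and $\|H\|\le\beta$.

Let $W$ be the traceless part of $D^\circ$, and put $X=\langle H,W\rangle$. Then $X=\langle H,D^\circ\rangle+o(1)$, $EX=0$, and $\|W\|\le1$ for large $n$.

For $j<l$, let $\partial_{jl}$ be differentiation along rotation in the coordinate plane $(j,l)$. Thus $\partial_{jl}W$ is the commutator of $e_je_l^T-e_le_j^T$ with $W$. Direct summation gives

$$\sum_{j<l}\partial_{jl}^2X=-2NX,\qquad\sum_{j<l}(\partial_{jl}X)^2=4\Gamma,\qquad\Gamma=\mathrm{tr}(H^2W^2)-\mathrm{tr}(HWHW).$$

Let $\psi(\theta)=\log Ee^{\theta X}$, and let $E_\theta$ be expectation under the law tilted by $e^{\theta X}$. Integration by parts for Haar measure yields

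$$\psi'(\theta)=\frac{2\theta}N\,E_\theta\Gamma. \tag{18}$$

Since $\Gamma\le2$, we have $0\le\psi(\theta)\le2\theta^2/N$ for $\theta\ge0$.

Next, $E\,\mathrm{tr}(H^2W^2)=m+o(1)$. Diagonalizing $H$ gives

$$E\,\mathrm{tr}(HWHW)=(\mathrm{tr}H)^2EW_{12}^2+EW_{11}^2-EW_{12}^2\ge-\frac1{N-1}.$$

So $E\Gamma\le m+o(1)$. As a function of the Haar matrix, $\Gamma$ is $8\beta$-Lipschitz. By (F3), the event $\Gamma>m+\varepsilon/2$ has probability at most $2e^{-cN\varepsilon^2/\beta^2}$, with $c$ absolute. By the Cauchy-Schwarz inequality, its tilted probability is at most

$$\sqrt2\,\exp\Big\{-\frac{cN\varepsilon^2}{2\beta^2}+\frac{4\theta^2}N\Big\}.$$

If $\beta$ is small in terms of $\varepsilon$ and $K$, this tends to zero uniformly for $0\le\theta\le NK/(2\varepsilon)$. In that range $E_\theta\Gamma\le m+\varepsilon$ for large $n$, and (18) gives $\psi(\theta)\le\theta^2(m+\varepsilon)/N$. Chernoff's bound with $\theta=Ny/(2(m+\varepsilon))$ completes the proof. ∎
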